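# Short Proofs of Slavík's Bounds on the Greedy Algorithm for Minimum Set Cover and Minimum Partial Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slavík proved that, when all sets have the same cost, the greedy algorithm covers $u$ elements with at most $\ln u-\Omega(\ln\ln u)$ times the optimal number of sets. We give short, self-contained proofs of this theorem and of the upper bounds that accompany it. Specifically,

(a) for equal costs and $u\ge 2$, we derive the ratio $\ln u-\ln\ln u+0.88$ from the textbook recurrence and two elementary inequalities for the logarithm, and then obtain by hand the best additive constant, $3+\ln\ln 32-\ln 32$, for which the original argument relied on numerical evaluation of the worst-case ratio;

(b) for equal costs, we replace the optimum by the fractional optimum, keeping the constant $0.88$, by one use of Bernoulli's inequality;

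(c) for arbitrary positive costs, we prove the harmonic bound for partial covers without transforming the instance.

**Keywords:** Greedy Algorithm, Set Cover, Partial Cover, Performance Ratio.

# 1 Introduction

Given a family of sets with positive costs whose union has $m$ elements, *minimum set cover* asks for a cheapest subfamily with the same union. *Minimum partial cover* asks only that $u=\lceil pm\rceil$ elements be covered, where $0<p\le1$. Write $c_{min}$ for the optimal cost and $c_{greedy}$ for the cost paid by the greedy algorithm. For $p=1$, Johnson [4], Lovász [5] and Chvátal [1] bounded their ratio by $H(d)=1+\frac12+\dots+\frac1d$, where $d$ is the largest size of a set. Slavík [7, Theorems 1 and 2] extended this to partial covers:

$$\frac{c_{greedy}}{c_{min}}\le H(\min(d,u)).\tag{1}$$

This also follows from Wolsey's theorem on submodular cover [9], and Elomaa and Kujala [2] gave another analysis.

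When all costs are $1$, the harmonic bound $H(u)$ is not tight. The main theorem of [7] (Theorem 3 there) bounds the ratio by $\ln u-f(u)$ with $f(u)=\Theta(\ln\ln u)$. A note following it states the sharp form: for $u\ge2$,

$$\frac{c_{greedy}}{c_{min}}\le\ln u-\ln\ln u+a_0,\qquad a_0=3+\ln\ln32-\ln32=0.777\ldots\tag{2}$$

Again for unit costs, Theorem 4 of [7] compares the algorithm with the fractional optimum $c^*_{min}$:

$$c_{greedy}\le c^*_{min}+\left(c^*_{min}-\frac12\right)\ln\frac{u}{c^*_{min}}.\tag{3}$$

The proof of the main theorem in [7] introduces a recursively defined array $N(k,l)$, relates it to the worst case, and estimates its growth. It then minimizes the resulting saving over the size $l$ of the optimum, using the inverse of the function $\ln l+2l-1$. For (2), it appeals to an omitted analysis for large $u$ and to evaluation of the worst-case ratio for all smaller $u$. The later paper [8] adds a lower bound of the form $\ln m-\ln\ln m-O(1)$, which we do not treat. Subsequent work, such as [3, 6], quotes these bounds without proof. We know of no published simplification, and our comparisons are with the text of [7].

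### Our Results

Section 2 proves (1). We write the usual charging argument for complete covers (see [1, 10]) as a potential, and extend it to partial covers by discarding surplus elements from the optimal sets as the algorithm runs. This replaces the reduction in [7] to greedy covers made of singletons.

Section 3, which can be read independently, proves the main theorem. We start from the standard fact that each iteration meets at least a $1/l$ fraction of the remaining demand. This leads directly to inequality (6), whose case $j=b=l$ is Proposition 1 of [7]. The logarithmic estimate (5) used on the way also appears there. The simplification comes from two observations.

* No minimization over $l$ is needed. The inequality $x\ge1+\ln x$ at $x=(\ln u)/(2l)$ produces the term $\ln\ln u$ and cancels the term $\ln l$.
* No table of worst-case ratios is needed. Applied at a different iteration, the same estimate gives the constant $0.76<a_0$ for all $l\ge3$. The constant $a_0$ comes from $l=2$, where the demand at least halves in each iteration.

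Section 4 proves (3) without the second array and the two cases on the fractional part of $c^*_{min}$ used in [7]. None of our proofs relies on a cited result.

## Preliminaries

**Definition 1** *Let $S_1,\dots,S_n$ be sets with positive costs $c_1,\dots,c_n$ whose union $U$ has $m\ge1$ elements. Fix $0<p\le1$ and put $u=\lceil pm\rceil$. A $p$-cover is a subfamily whose union has at least $u$ elements, and $c_{min}$ is the least total cost of a $p$-cover.*

We set $H(0)=0$.

### Greedy Algorithm

The algorithm maintains the set $C$ of covered elements and the remaining *demand* $r$.

**Step 1.** Put $C=\emptyset$ and $r=u$.

**Step 2.** Call $\min(r,|S_j\setminus C|)$ the *gain* of $S_j$. Among the sets of positive gain, select one with the least ratio of cost to gain, breaking ties arbitrarily.

**Step 3.** Subtract its gain from $r$ and add its elements to $C$. If $r>0$, go to Step 2. Otherwise output the selected sets.

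Whenever Step 2 is reached, $r=u-|C|$.

**Note:** The description in [7] starts from the demand $pm$, although the analysis there treats the demand as an integer. For equal costs, rounding does not affect the choices. For general costs it is necessary. With $U=\{1,2\}$, $p=0.55$, and sets $\{1\}$ and $U$ of costs $0.9$ and $1$, the unrounded rule pays $1.9>H(2)\,c_{min}$.

# 2 Covers with General Costs

**Theorem 1** *For positive costs and sets of size at most $d$,*

$$c_{greedy}\le H(\min(d,u))\,c_{min}.$$

**Proof:** Let $A_1,\dots,A_l$ be an optimal $p$-cover, with costs $\alpha_1,\dots,\alpha_l$. We maintain disjoint sets $B_s\subseteq A_s\setminus C$ of total size $r$. Such sets exist initially, since the $A_s$ cover at least $u$ elements. The potential

$$\Phi=\sum_{s=1}^l\alpha_sH(|B_s|)$$

is nonnegative and starts at no more than $H(\min(d,u))\,c_{min}$.

Suppose the algorithm selects a set $S$ of cost $c$ and gain $q$. The gain of $A_s$ is at least $|B_s|$, so $\alpha_s/|B_s|\ge c/q$ for every nonempty $B_s$. This remains true if $B_s$ shrinks. Of the $r$ elements of $\bigcup B_s$, at most $q=\min(r,|S\setminus C|)$ lie in $S$. Delete exactly $q$ elements from $\bigcup B_s$, one at a time, including all those in $S$. This restores the invariant. Each deletion from a set $B_s$ lowers $\Phi$ by $\alpha_s/|B_s|\ge c/q$, so the iteration lowers $\Phi$ by at least $c$. $\square$

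# 3 Covers without Cost

From now on all costs are equal, and we scale them to $1$. Put $k=c_{greedy}$ and $l=c_{min}$, so that $1\le l\le k$. Let $r_i$ be the demand when $i$ iterations *remain*.

When the demand is $r>0$, exactly $u-r$ elements are covered. The $l$ optimal sets therefore contain at least $r$ uncovered elements, and one of them has gain at least $r/l$. Thus the integers $r_i$ satisfy

$$0=r_0<r_1<\dots<r_k\le u,\qquad r_{i-1}\le\left(1-\frac1l\right)r_i\quad(1\le i\le k).\tag{4}$$

We need nothing else about the algorithm. We shall use the estimate

$$1-\frac1l\le e^{-2/(2l-1)}\qquad\text{for real }l\ge1.\tag{5}$$

It is trivial for $l=1$, and for $l>1$ it follows from

$$-\ln\left(1-\frac1l\right)=\sum_{i\ge1}\frac1{i\,l^i}\ge\sum_{i\ge1}\frac2{(2l)^i}=\frac2{2l-1}.$$

Let $u\ge2$, and choose an index $1\le j\le k$ and a number $0<b\le r_j$. By (4) and (5), $b\le u\,e^{-2(k-j)/(2l-1)}$. Taking logarithms gives

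$$\frac kl\le\frac jl+\left(1-\frac1{2l}\right)(\ln u-\ln b).\tag{6}$$

Since $x\ge1+\ln x$ for $x>0$, we have

$$\frac{\ln u}{2l}\ge1+\ln\ln u-\ln(2l).$$

Substituting this in (6) proves the following.

**Lemma 1** *For unit costs, $u\ge2$, $1\le j\le k$ and $0<b\le r_j$,*

$$\frac kl-(\ln u-\ln\ln u)\le\frac jl-1+\ln\frac{2l}{b}+\frac{\ln b}{2l}.\tag{7}$$

As $r_l\ge l$, we may take $j=b=l$. The right side of (7) becomes $\ln2+\frac{\ln l}{2l}$, and $\ln l\le l/e$. This completes the proof of the main theorem.

**Theorem 2** *For unit costs and $u=\lceil pm\rceil\ge2$,*

$$\frac{c_{greedy}}{c_{min}}\le\ln u-\ln\ln u+\ln2+\frac1{2e}<\ln u-\ln\ln u+0.88.$$

The best constant comes from taking $j\approx3l/2$ and $b\approx2l$ in Lemma 1 and treating $l=2$ directly. The calculation is in the Appendix.

**Theorem 3** *For unit costs and $u=\lceil pm\rceil\ge2$,*

$$\frac{c_{greedy}}{c_{min}}\le\ln u-\ln\ln u+a_0,\qquad a_0=3+\ln\ln32-\ln32.$$

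The familiar halving construction shows that no smaller constant is valid for all $u\ge2$.

**Example 1** Let $U$ be a grid with $2$ rows and $16$ columns, and let $p=1$. Partition $U$ into blocks of $8$, $4$, $2$ and $1$ columns and two singletons. List these six sets in this order, followed by the two rows. If ties go to the earliest set, the algorithm selects all six parts, while the two rows are optimal. The ratio is $3=\ln32-\ln\ln32+a_0$. $\square$

**Note:** In [7] the theorem is phrased for $M(u)=\max\{k/l: N(k,l)\le u\}$, where $l\ge2$, $N(1,l)=1$ and $N(i+1,l)=\lceil\frac l{l-1}N(i,l)\rceil$. If $N(k,l)\le u$, then $r_0=0$ and $r_i=N(i,l)$ satisfy (4). Pairs with $k<l$ are harmless, because $\ln u-\ln\ln u\ge1$. So the bounds of Theorems 2 and 3 hold for $M(u)$ too, and one may take $f(u)=\ln\ln u-a_0$.

We also recover the remark in [7] that any constant $a>\ln2$ is valid for large $u$. Choose $l_0$ so that $\ln2+\frac{\ln l}{2l}\le a$ for $l\ge l_0$. Lemma 1 covers these $l$. For $l<l_0$, (6) with $j=b=l$ bounds the ratio by $1+(1-\frac1{2l_0})\ln u$, which is eventually less than $\ln u-\ln\ln u$.

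# 4 Further Simplifications

Following [7], call nonnegative weights $t_1,\dots,t_n$ a *fractional $p$-cover* if $\sum_{s:\,x\in S_s}t_s\ge1$ for at least $u$ elements $x$. Let $c^*_{min}$ be the least possible value of $\sum_s t_s$. In this section $l$ denotes the real number $c^*_{min}$. We still have $1\le l\le k$.

Property (4) holds for this $l$ as well. To see this, fix optimal weights and consider an iteration with demand $r$, in which the selected set has gain $q$. Among the elements that receive weight at least $1$, there is a set $Y$ of exactly $r$ uncovered ones. Each $|S_s\cap Y|$ is at most the gain of $S_s$, and hence at most $q$. Therefore

$$r\le\sum_st_s\,|S_s\cap Y|\le lq.$$

We would like to take $j=b=l$ again, but $l$ need not be an integer. Suppose $l>1$ and put $i=\lfloor l\rfloor$. Bernoulli's inequality for the exponent $l-i\in[0,1)$, followed by (4), gives

$$l\left(1-\frac1l\right)^{l-i}\le l-(l-i)=i\le r_i\le u\left(1-\frac1l\right)^{k-i}.$$

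Hence $l\le u(1-1/l)^{k-l}\le u\,e^{-2(k-l)/(2l-1)}$, which is (6) with $j=b=l$. If $l=1$, then (4) forces $k=1$, and this case of (6) is immediate. The passage from (6) to Theorem 2 did not use integrality, so we have proved the following.

**Theorem 4** *For unit costs and $u=\lceil pm\rceil\ge1$,*

$$c_{greedy}\le c^*_{min}+\left(c^*_{min}-\frac12\right)\ln\frac u{c^*_{min}}.$$

*If $u\ge2$, then also*

$$\frac{c_{greedy}}{c^*_{min}}\le\ln u-\ln\ln u+\ln2+\frac1{2e}.$$

# Appendix

**Proof** [Theorem 3]: Here $l=c_{min}$ is an integer. Let $D=k/l-(\ln u-\ln\ln u)$. We must show that $D\le a_0$. Since $\ln u-\ln\ln u\ge1$ and $a_0>1/2$, we may assume $k>3l/2$. This excludes $l=1$, for which (4) forces $k=1$.

*Case $l=2$.* By (4), $u\ge2^{k-1}\ge8$. The function $\ln u-\ln\ln u$ increases for $u\ge e$, so

$$D\le\varphi(k):=\frac k2-\ln2^{k-1}+\ln\ln2^{k-1}.$$

We have

$$\varphi(k+1)-\varphi(k)=\ln\frac k{k-1}-\ln\frac2{\sqrt e}\qquad\text{and}\qquad\frac65<\frac2{\sqrt e}<\frac54.$$

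Thus $\varphi$ increases up to $k=6$ and decreases afterwards, and $D\le\varphi(6)=a_0$.

*Case $l\ge3$.* Put $h=\lceil l/2\rceil\ge2$ and $j=l+h$, so that $j\le k$. We claim that $r_j\ge4h$. For $i>l$, (4) gives $r_i-r_{i-1}\ge r_i/l>1$, so each such difference is at least $2$. Since $r_l\ge l$, we get $r_j\ge l+2h$, which equals $4h$ if $l$ is even. If $l$ is odd, then $l+2h>2l$, so the last difference $r_j-r_{j-1}$ is at least $3$. In that case $r_j\ge l+2h+1=4h$.

Apply Lemma 1 with $b=4h$, and write $x=2h/l\in[1,\frac43]$. Since $b\ge8$, we have $\frac{\ln b}{b}\le\frac{\ln8}{8}<0.26$. Therefore

$$D\le\frac x2-\ln x+x\,\frac{\ln b}{b}\le0.76\,x-\ln x.$$

The last expression is convex in $x$. It equals $0.76$ at $x=1$ and is below $0.73$ at $x=\frac43$. Hence $D\le0.76<a_0$. $\square$
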